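# Factored Belief Tracking Beyond Backward Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic beliefs factor exactly over causally closed beams when the variables shared by the beams are backward deterministic. We ask how far this condition can be relaxed, by any tracking method. The answer depends on one parameter of the shared variable, its *degree of ambiguity* $d$, which is computable in polynomial time. If $d=0$, a finite refinement of the variable is backward deterministic and no sampling is needed. If $d>0$, even coarse tracking can require memory almost linear in the horizon $T$, whatever the representation. For finite $d$, exact tracking of $n$ beams takes $O(nT^d)$ operations per step, and the exponent is optimal under the Strong Exponential Time Hypothesis. For infinite $d$, tracking is NP-hard. A second criterion separates the polynomial from the exponential cases when unlikely histories can be ignored. Finally, exact tracking in 1-line SLAM is polynomial if either motion or sensing is noise-free, and NP-hard for every fixed pair of nontrivial noise levels.

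## 1 Introduction

Exact belief tracking is exponential in the number of state variables in general, and efficient methods must exploit structure. Bonet and Geffner [2016] show that a belief can be kept as a product of local factors, one per causally closed beam, provided that the variables shared by several beams are *backward deterministic* (BD). This means that their previous value can be recovered from their current value and the history. Their algorithm, probabilistic beam tracking (PBT), samples the trajectories of the shared variables that fail this test.

In this work we ask whether the test is the right one. *Which shared variables allow efficient tracking, whatever beams are attached to them, and what is the price of the others?* Backward determinism is sufficient for one particular factorization. Other factorizations, or algorithms that keep no factors at all, might need much less.

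We answer the question for *hubs*, which are shared variables with no causes other than themselves. The possible transitions of a hub form a finite automaton. The largest number of trajectories compatible with a history of length $T$ grows either like $T^d$ for an integer $d$, or exponentially, in which case we put $d=\infty$. The worst-case cost of tracking $n$ beams that share the hub is as follows.

| Degree | Factored terms in the belief | Memory in bits | Operations per step |
|---|---|---|---|
| $d=0$ | $O(1)$ | $O(n\log nT)$ | $O(n)$ |
| $0<d<\infty$ | between $T^{d-o(1)}$ and $O(T^d)$ | $\Omega(T/\log^2T)$ | $O(nT^d)$, optimal exponent |
| $d=\infty$ | $2^{\Omega(T/\log T)}$ | $\Omega(T/\log^2T)$ | NP-hard |

The lower bounds hold for *every* hub of the given degree, for constant error, and with all other variables being static bits. Those on terms and memory are unconditional. Since degree zero turns out to mean BD after a finite refinement, we obtain a converse to the factorization theorem: *up to such a refinement, backward determinism is necessary for compact tracking*.

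These bounds use histories of small probability. When such histories can be ignored the boundary moves, and we locate it too. Polynomially many terms suffice exactly when no end component of the hub contains two indistinguishable paths with the same endpoints.

As an illustration, we settle the complexity of exact tracking in the 1-line SLAM problem [Murphy, 1999], the running example for PBT. Under noisy motion the location has infinite degree, and PBT samples it. We show that sampling is unnecessary if the sensor is exact, and that any fixed amount of sensor noise, short of a useless sensor, makes the problem NP-hard.

We first review related work and define the model. We then give the algorithms and the matching lower bounds, turn to likely histories and to 1-line SLAM, and close with a discussion.

## 2 Background and Related Work

Beliefs in dynamic Bayesian networks are usually approximated, by projection [Boyen and Koller, 1998] or by Rao-Blackwellized sampling [Murphy, 1999; Doucet et al., 2000]. Backward determinism gives exact decompositions of both logical and probabilistic beliefs [Bonet and Geffner, 2014; 2016]. Approximate inference is NP-hard in general networks [Dagum and Luby, 1993] and in simple conditional Gaussian ones [Lerner and Parr, 2001]. Those reductions choose the network freely, whereas ours must work with any prescribed dynamics for the shared variable.

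The closest positive result is that of Šingliar and Dash [2008], who replace a binary variable that changes at most once by its change time. Theorem 1 is an elementary extension of this idea. Our contributions are the converse, the matching lower bounds, and the dichotomies of Sections 6 and 7, for which we know no precedent.

Several tools are borrowed. The structure theory of ambiguous automata is from Weber and Seidl [1991], and coverings that order paths lexicographically appear in Sakarovitch and de Souza [2010]. For $d=\infty$ we simulate restricted Boltzmann machines. These are known to be hard [Long and Servedio, 2010] and to store one pattern per hidden unit [Le Roux and Bengio, 2008]. Noisy parities are embedded in hidden Markov models by Mossel and Roch [2005], and reductions by interpolation go back to Valiant [1979].

We use two standard results and one assumption.

- **Indexing.** If a randomized message computed from $b\in\{\pm1\}^N$ allows any requested $b_j$ to be recovered with probability $2/3$, then it has $\Omega(N)$ bits [Kremer et al., 1999].
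- **Orthogonal vectors.** Given $k\ge2$ sets of $N$ binary vectors of dimension $\lceil\log^2N\rceil$, the task is to decide whether one vector can be chosen from each set with no coordinate equal to 1 in all of them. Under the randomized Strong Exponential Time Hypothesis (SETH), no bounded-error algorithm does this in time $O(N^{k-\delta})$ for any $\delta>0$ [Williams, 2005; Vassilevska Williams, 2018].
- **Learning parity with noise (LPN).** The assumption is that no polynomial-time algorithm recovers a uniform $s\in\mathbb F_2^\lambda$ with constant probability from $\lambda^2$ uniform vectors $a_i$ and the bits $\langle a_i,s\rangle$, each flipped independently with probability $1/3$.

## 3 Model, Hubs, and Ambiguity

**Hubs.** A hub $H$ is a variable $U$ with a finite domain $Q$, a prior $\pi$, and finite sets of actions and signals. Under action $a$, it moves from $u$ to $u'$ and emits the observed signal $g$ with rational probability $P(u',g\mid u,a)$. Unreachable values are removed. Any causally closed group of variables can be treated as one hub.

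A *letter* is a pair $\sigma=(a,g)$, with matrix $P_\sigma(u,u')=P(u',g\mid u,a)$. For a word $w=\sigma_1\cdots\sigma_t$ let $P_w=P_{\sigma_1}\cdots P_{\sigma_t}$. A *path* for $w$ is a sequence $u_0,\dots,u_t$ with all $P_{\sigma_j}(u_{j-1},u_j)>0$. It is a *trajectory* if also $\pi(u_0)>0$.

**Models and Beams.** A *model over $H$* has state variables $U,Y_1,\dots,Y_n$ with independent priors, and beams $\{U,Y_i\}$. Its causal width, the size of its largest beam, is thus 2. Each action $\alpha$ either applies an action of the hub or is *idle*, meaning that $U$ is unchanged and emits no signal. Independently for each $i$, the variable $Y_i$ then moves and emits an observation $o_i$ with probability $P_i(y_i',o_i\mid y_i,u,u',\alpha)$.

A history $h$ is a sequence of actions and observations of positive probability. Its non-idle steps spell a word of the hub. In asymptotic statements only $n$ and the horizon $T$ vary. The hub is fixed, domains are bounded, and table entries come from a fixed finite set of rationals.

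**Beliefs and Trackers.** A belief is *factored* if it is proportional to a product $\prod_iB_i(u,y_i)$. PBT with $K$ particles holds a mixture of $K$ factored beliefs. Distances between distributions are in total variation.

A *tracker* reads a history once, step by step. An *exact* tracker reports the beam marginals $\mathbb P(u,y_i\mid h)$ after each step. A *coarse* tracker only estimates the marginals $\mathbb P(y_i\mid h)$. It may be randomized, and on every history each estimate must be within $1/4$ with probability at least $2/3$.

**Ambiguity.** A hub is BD if, for every word $w$, action $a$ and value $u'$, at most one value both ends a trajectory of $w$ and can move to $u'$ under $a$. Each word then has at most $|Q|$ trajectories. We measure the failure of backward determinism by the growth of this number.

**Definition 1 (Degree).** The degree $d$ of a hub is the least integer $d\ge 0$ such that words of length at most $t$ have $O(t^d)$ trajectories. It is $\infty$ if there is no such integer.

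The following characterization is due to Weber and Seidl [1991]; see also Allauzen et al. [2008, Proposition 1]. We apply it with every value accepting.

- $d=\infty$ iff some value lies on two different cycles, starting and ending at that value, with the same word.
- For $r\ge1$, $d\ge r$ iff there are values $p_k\ne q_k$ and words $v_k$, for $k=1,\dots,r$, such that $v_k$ has paths $p_k\to p_k$, $p_k\to q_k$ and $q_k\to q_k$, and each $p_{k+1}$ is reachable from $q_k$.
- The degree is computable in polynomial time.

If $d$ is finite, then *$p_k$ is not reachable from $q_k$*. Indeed, a word $w$ leading from $q_k$ to $p_k$ would give two cycles at $p_k$ with word $v_kv_kw$.

*Example:* An agent that moves deterministically from an unknown cell and can bump into a wall is not BD, but has degree 0. A component that wears silently through $k+1$ stages, at random times, has degree $k$. A corridor with two cells and moves that may fail has infinite degree, since "right, left" labels two cycles at the left cell.

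## 4 Tracking with Hubs of Finite Degree

### 4.1 Equations for the Belief Factors

Given a trajectory $\bar u$ of the hub, the variables $Y_i$ evolve independently. Therefore

$$\mathbb P(u,y\mid h)\ \propto\sum_{\bar u\text{ ending in }u}W(\bar u)\prod_iB_i(y_i\mid\bar u),\tag{1}$$

where $\bar u$ ranges over the trajectories of the word of $h$. The weights and factors start from the priors. When $\bar u$ ends in $u$ and is extended to $\bar u'$ ending in $u'$, they become

$$W(\bar u')=W(\bar u)P_\sigma(u,u'),\qquad B_i'(y_i'\mid\bar u')=\sum_{y_i}P_i(y_i',o_i\mid y_i,u,u',\alpha)\,B_i(y_i\mid\bar u).\tag{2}$$

An idle step updates only the factors, with $u'=u$.

**Theorem 1.** *If $d<\infty$, every belief up to time $T$ is a mixture of $O(T^d)$ factored beliefs. Exact tracking takes $O(nT^d)$ arithmetic operations per step, on numbers of polynomial length. For relative error $\varepsilon$, it suffices to keep $O(nT^d)$ numbers of $O(\log(nT/\varepsilon))$ bits.*

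*Proof.* Keep all the terms of (1). Updating one term and computing its mass and beam marginals takes $O(n)$ operations. No subtraction occurs, so in floating point each output has a relative error of at most $\mathrm{poly}(n,T)$ rounding units. All exponents are $O(nT)$ in magnitude. ∎

### 4.2 Backward Deterministic Covers

When $d=0$, the sum in (1) can be absorbed into the shared variable.

**Definition 2 (Cover).** A hub $H'$ with the same actions and signals *covers* $H$ if there is a map $\varphi:Q'\to Q$ that carries the prior of $H'$ to that of $H$ and satisfies

$$\sum_{z':\,\varphi(z')=u'}P'(z',g\mid z,a)=P(u',g\mid\varphi(z),a).$$

Replacing $U$ by a cover $U'$, and letting the other variables read $\varphi(U')$, leaves the joint law of the original variables and observations unchanged.

**Theorem 2.** *A hub has a BD cover iff it has degree 0.*

*Proof.* Each trajectory of $H$ lifts to a trajectory of $H'$ with the same word. If $H'$ is BD, then $H$ has at most $|Q'|$ trajectories per word.

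Conversely, let $d=0$ and order $Q$. Let $\ell(w)$ be the list of the last values of the trajectories of $w$, with the trajectories in lexicographic order. These lists have bounded length, so there are finitely many. The list $\ell(w\sigma)$ is obtained from $\ell(w)$ by replacing each entry by its $\sigma$-successors, in order.

The values of $H'$ are triples consisting of a list $\ell$, a position $r$ in it, and the last signal. The map $\varphi$ returns the entry $\ell_r$. Initially the list is the support of $\pi$, position $r$ has probability $\pi(\ell_r)$, and the signal is a dummy. Under action $a$, draw $(u',g)$ from $P(\cdot\mid\ell_r,a)$, update the list with $(a,g)$, and move to the position of the successor $u'$ of entry $r$. This is a cover.

The history determines the old list and the old signal. The new value contains $g$ and the new position, and these identify the old entry that produced that position. Hence $H'$ is BD. ∎

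The construction concerns one variable at a time, so it applies to any beam structure. If every shared variable is BD or is a hub of degree 0, covers give a belief decomposable model with the same beams, and the PBT factorization is exact without sampling.

## 5 Lower Bounds for Non-Decomposable Systems

All bounds in this section use one family of models over $H$. The *probe model* $H_n$ has static variables $M_1,\dots,M_n$, uniform on $\{\pm1\}$. Put $M_0=1$, and let $\chi_S(u)$ be $1$ for $u\in S$ and $-1$ otherwise. Besides the hub actions, there is an idle probe $(i,S)$ for each $0\le i\le n$ and $S\subseteq Q$. It reports $M_i\chi_S(U)$, flipped with probability $1/3$.

A report $o$ has likelihood proportional to $2^{o\,m_i\chi_S(u)/2}$. Pairing the probe $(i,Q)$ with $(i,\{p\})$ or with itself, we can therefore multiply the unnormalized belief by

$$2^{\,c\,m_i[u=p]}\qquad\text{or}\qquad2^{\,c\,m_i}\tag{3}$$

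for any integer $c$, in $2|c|$ steps. Probes never make a history impossible.

### 5.1 Programming the Belief

A history *realizes* a positive function $\Phi$ on $\{\pm1\}^n$ if, for some $\beta>0$,

$$\beta\,\Phi(m)\le\mathbb P(m\mid h)\le C\beta\,\Phi(m)\quad\text{for all }m,$$

where $C$ depends only on $H$. Every event then has posterior probability at most $C$ times its probability under the normalized $\Phi$. By (3), another $2\|f\|_1$ probes realize $\Phi(m)2^{\langle m,f\rangle}$ for any integer vector $f$, with the same $C$.

**Lemma 3.** *Let the integer vectors $f_k(j),f(j)$ have $\ell_1$-norm at most $D$, and let the integers $c_j$ satisfy $|c_j|\le D$. The following functions are realized by histories of length $O(N(D+\log N))$, constructible in time nearly linear in this bound.*

*(a) If $1\le r\le d<\infty$:*

$$\Phi(m)=\sum_{\tau\in\{1,\dots,N\}^r}2^{\langle m,\,f_1(\tau_1)+\dots+f_r(\tau_r)\rangle}.$$

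*(b) If $d=\infty$, with $\rho>0$ depending only on $H$:*

$$\Phi(m)=\prod_{j=1}^N\left(1+\rho\,2^{\,c_j+\langle m,f(j)\rangle}\right).$$

*Proof.* We choose a word, mark *checkpoints* in it, and specify the *allowed* values at each checkpoint. Probes are inserted only at checkpoints. The *skeleton* of a trajectory is its sequence of values at the checkpoints. A skeleton is *good* if all its values are allowed. We first compute the weight of the good skeletons and then suppress the others.

*Good skeletons in (a).* Take the word $w_1v_1^N\cdots w_rv_r^N$, where $w_1$ has a trajectory ending in $p_1$ and each later $w_k$ leads from $q_{k-1}$ to $p_k$. Block $k$ has checkpoints $j=0,\dots,N$, placed after $j$ copies of $v_k$. Allow $p_k$ at $j=0$, allow $q_k$ at $j=N$, and allow both in between.

Since $q_k$ cannot reach $p_k$, a good skeleton of positive weight is given by switching times $\tau_k\in\{1,\dots,N\}$. It takes the value $p_k$ at $j<\tau_k$ and $q_k$ at $j\ge\tau_k$. Block $k$ contributes the transition weight $x^{\tau_k-1}yz^{N-\tau_k}$, where $x,y,z>0$ are the entries $(p_k,p_k)$, $(p_k,q_k)$, $(q_k,q_k)$ of $P_{v_k}$.

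Choose integers $e(j)$ within 1 of $(j-1)\log_2(z/x)$, with $e(1)=0$. Insert $2^{\langle m,f_k(1)\rangle}$ at checkpoint 0, and at each $0<j<N$ insert

$$2^{\,[u=p_k]\,\left(e(j+1)-e(j)+\langle m,\,f_k(j+1)-f_k(j)\rangle\right)}.$$

The exponents telescope. The weight of the block is thus within a factor 2 of $yz^{N-1}2^{\langle m,f_k(\tau_k)\rangle}$. Up to a common scale, the good skeletons sum to within a constant factor of $\Phi(m)$.

*Good skeletons in (b).* Take two different cycles at a value $p$ with the same word $vv'$, split so that after $v$ they are at different values $q\ne q'$. Use the word $w(vv')^N$, where $w$ has a trajectory ending in $p$. Put checkpoints after $w$ and after every $v$ and $v'$. Allow $q$ and $q'$ after each $v$, and only $p$ elsewhere.

After the $j$-th $v$, insert $2^{[u=q'](c_j+\langle m,f(j)\rangle)}$. The good skeletons sum to a multiple of $\Phi(m)$, with

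$$\rho=\frac{P_v(p,q')\,P_{v'}(q',p)}{P_v(p,q)\,P_{v'}(q,p)}.$$

*Other skeletons.* At every checkpoint, use (3) with $i=0$ to penalize the disallowed values by a factor $2^{-J}$. Fix $m$, and consider a skeleton of positive weight with $b\ge1$ disallowed values. Changing only these values turns it into a good skeleton of positive weight. In (b), any allowed replacements will do. In (a), let $\tau_k$ be the first checkpoint of block $k$ where the skeleton has an allowed $q_k$, or $N$ if there is none. No $p_k$ can follow such a $q_k$, so all allowed values are preserved.

The repair changes $b$ checkpoint factors, each lying between $2^{-O(D+1)}$ and $2^{O(D+1)}$ apart from the penalty. It also changes at most $2b$ transition or initial weights. These are at most 1 before the repair and at least a positive constant after it. The original weight is therefore at most $2^{b(O(D+1)-J)}$ times the repaired one.

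At most $(O(N))^b$ skeletons differ from a given good skeleton in $b$ places. For a suitable $J=O(D+\log N)$, the other skeletons thus weigh at most $\sum_{b\ge1}2^{-b}=1$ times the good ones, for every $m$. Each of the $O(N)$ checkpoints uses $O(D+\log N)$ probes. ∎

### 5.2 Memory

From now on $N$ is a power of two, and $\mathrm{bin}$ is a bijection from $\{1,\dots,N\}$ to $\{\pm1\}^{\log_2N}$.

**Theorem 4.** *If $d\ge1$, including $d=\infty$, every coarse tracker for $H_n$ needs $\Omega(T/\log^2T)$ bits of memory for some $n=O(\log T)$.*

*Proof.* Let $n=\log_2N+1$. Given $b\in\{\pm1\}^N$, put $z_j=(\mathrm{bin}(j),b_j)$. According to whether $d$ is finite or infinite, realize

$$\Phi(m)=\sum_j2^{F\langle m,z_j\rangle}\qquad\text{or}\qquad\Phi(m)=\prod_j\left(1+\rho\,2^{F(\langle m,z_j\rangle-n+1)}\right).$$

The first function is at least $2^{Fn}$ at each $z_j$ and at most $N2^{F(n-2)}$ elsewhere. The second is at least $\rho2^F$ at each $z_j$ and at most $(1+\rho2^{-F})^N$ elsewhere. For a suitable $F=O(\log N)$, each $z_j$ is thus at least 20 times as probable as $(\mathrm{bin}(j),-b_j)$. All ratios of posterior probabilities are at most $2^{O(nF)}$.

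To retrieve $b_j$, append the factor $2^{G\langle m,(\mathrm{bin}(j),0)\rangle}$ with a suitable $G=O(nF)$. The two points above now have total mass at least $0.99$, so $M_n=b_j$ with probability above $0.9$, and a coarse tracker reveals $b_j$.

The memory state before this suffix is therefore a message for the indexing problem, and it has $\Omega(N)$ bits. The whole history has length $O(N\log^2N)$. ∎

### 5.3 Number of Terms

**Lemma 5.** *Split the variables $Y_i$ into two groups, with joint values $x$ and $x'$. Let $\Delta$ be a set of pairs $(x,x')$ in which no $x$ and no $x'$ occurs twice. Suppose that a belief gives mass at least $0.9$ to $\Delta$ and at most $\mu$ to each of its points. Then every mixture of $K$ factored beliefs within distance $1/2$ of it has $K\ge0.16/(\mu|Q|)$.*

*Proof.* Summing out $U$ turns the mixture into $\sum_c\lambda_ca_c(x)b_c(x')$, a mixture of at most $K|Q|$ product distributions. The pointwise minimum of this mixture and the belief has mass at least $1/2$, of which at least $0.4$ lies on $\Delta$. Using $\min(s,t)\le\sqrt{st}$ and Cauchy–Schwarz twice,

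$$0.4\le\sum_c\sum_\Delta\min\{\mu,\lambda_ca_c(x)b_c(x')\}\le\sum_c\sqrt{\mu\lambda_c}\le\sqrt{\mu K|Q|}.\qquad∎$$

For $d=\infty$ we use the following case of Lemma 3. Given a graph on $\{1,\dots,n\}$, take for each edge $\{i,j\}$ the two factors $1+\rho2^{\pm F(m_i-m_j)}$. Then

$$\Phi(m)\propto\Lambda^{\mathrm{cut}(m)},\qquad\Lambda=\frac{(1+\rho4^F)(1+\rho4^{-F})}{(1+\rho)^2}=\Theta(4^F),\tag{4}$$

where $\mathrm{cut}(m)$ counts the edges with $m_i\ne m_j$.

**Theorem 6.** *Some beliefs reached within $T$ steps in probe models need $T^{d-o(1)}$ factored terms to be approximated within $1/2$ if $1\le d<\infty$, and $2^{\Omega(T/\log T)}$ terms if $d=\infty$.*

*Proof.* Split $m$ into two halves and let $\Delta=\{(x,-x)\}$.

For finite $d$, let $n=2d\log_2N$ and $x_\tau=(\mathrm{bin}(\tau_1),\dots,\mathrm{bin}(\tau_d))$. Realize $\sum_\tau2^{F\langle m,(x_\tau,-x_\tau)\rangle}$ with $F=O(\log N)$, in $O(N\log^2N)$ steps. Each term puts all but a fraction $n4^{-F}$ of its mass on $\Delta$. By symmetry, the $N^d$ points of $\Delta$ have equal values. Lemma 5 applies with $\mu=C/N^d$.

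For $d=\infty$, use (4) for the matching between the two halves, with $F=O(\log n)$. The history has length $O(n\log n)$, and the mass outside $\Delta$ is $O(n4^{-F})$. Lemma 5 applies with $\mu=C2^{-n/2}$. ∎

In particular, PBT needs this many particles to approximate the joint belief, however they are proposed and weighted. Theorems 1, 2, 4 and 6 give the announced converse.

**Corollary 7.** *The following are equivalent for a hub $H$:*

1. *$H$ has a backward deterministic cover.*
2. *$H$ has degree 0.*
3. *All beliefs in all models over $H$ are mixtures of a bounded number of factored beliefs.*
4. *The models over $H$ have coarse trackers with $\mathrm{poly}(n,\log T)$ bits of memory.*

### 5.4 Time

**Theorem 8.** *(a) If $1\le d<\infty$ and randomized SETH holds, no coarse tracker for the probe models runs in amortized time $T^{d-\delta}\,\mathrm{poly}(n)$ per step, for any $\delta>0$.*

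*(b) If $d=\infty$, no coarse tracker for them runs in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (a) Take an orthogonal vectors instance with sets $X_0,\dots,X_d$. A *violation* of a tuple $(x_0,\dots,x_d)$ is a coordinate where all its vectors are 1.

Duplicate every coordinate. Then add a new coordinate, equal to 0 on $X_1$ and to 1 on the other sets. Finally, add to $X_1$ a *dummy* vector that is 1 only on the new coordinate, and pad the sets to equal size by repetition. A tuple containing the dummy has exactly one violation. Any other tuple has either none or at least two.

For each coordinate $c$ and each pattern $e\in\{0,1\}^{d+1}$ other than all ones, let $a_{c,e}=\sum_{k=0}^d[x_k(c)=e_k]$. Then

$$|a_{c,e}|+|a_{c,e}-d|=d+2\,[a_{c,e}=d+1].$$

Let $s$ be the vector of all the numbers $a_{c,e}$ and $a_{c,e}-d$, followed by a flag that is $-1$ if $x_1$ is the dummy and $+1$ otherwise. Its dimension is $n=O(\log^2N)$, and it is a sum $s_0(x_0)+\dots+s_d(x_d)$ of integer vectors with bounded entries. Each coordinate that is not a violation matches exactly one pattern. Hence $\|s\|_1$ is a constant minus twice the number of violations.

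Apply Lemma 3(a) with $f_k$ listing the vectors $Fs_k(x_k)$, for $k=1,\dots,d$. For a given $x_0$, append the factor $2^{F\langle m,s_0(x_0)\rangle}$. The term of a tuple now has mass

$$\prod_i\left(2^{Fs_i}+2^{-Fs_i}\right)\in\left[2^{F\|s\|_1},\,2^{n+F\|s\|_1}\right].$$

For a suitable $F=O(n+\log N)$, the tuples with the fewest violations carry all but $o(1)$ of the mass. The flag variable is thus $+1$ with probability $1-o(1)$ if $x_0$ belongs to a solution, and with probability $o(1)$ otherwise.

Read its marginal, cancel the appended factor with its inverse, and continue with the next $x_0$. The whole history has length $T=N\,\mathrm{polylog}\,N$. Majority votes over $O(\log N)$ runs of the tracker solve the instance in time $N^{d+1-\delta}\,\mathrm{polylog}\,N$, where we may assume $\delta<1$. This contradicts SETH.

(b) We find a maximum cut of a given graph. Realize (4) with $F=n+O(1)$ large enough, and fix the variables one at a time. To fix $M_i$ to $c$, append the factor $2^{Fcm_i}$.

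Suppose that some maximum cut agrees with the values fixed so far. Every $m$ that is not such a cut has relative weight $O(4^{-F})$, so these $m$ have total mass below $0.1$. A value of the next variable with reported probability at least $1/2$ has true probability at least $1/4$. Fixing it therefore preserves the supposition. Medians of independent runs make all $n$ reports accurate with high probability. ∎

## 6 Tracking on Likely Histories

Now let the history be generated by the model under a *policy*, which chooses each action, possibly at random, from the history so far. The tracker may fail with small probability. What matters is then whether ambiguity can be sustained.

An *end component* is a nonempty set $E$ of value–action pairs such that all successors of its pairs are values of $E$, and these values are strongly connected through the pairs of $E$. Maximal end components have disjoint sets of values and are computable in polynomial time [de Alfaro, 1997].

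**Definition 3 (Recurrent Ambiguity).** A *diamond* in $E$ consists of two different paths that use only pairs of $E$ and have the same word, first value and last value. A hub is *recurrently ambiguous* if some end component has a diamond.

This is decidable in polynomial time, by reachability over pairs of values in each maximal end component. It implies $d=\infty$, but the converse fails.

*Example:* The two-cell corridor is recurrently ambiguous. If every move can also burn out the motor for good, the degree remains infinite, but the end components contain only burnt-out values and have no diamond.

**Theorem 9.** *(a) Suppose that $H$ is not recurrently ambiguous, and let $0<\varepsilon<1/2$. There is a deterministic tracker with $T^{O(\log(1/\varepsilon))}$ factored terms, and $O(n)$ operations per term and step, with the following guarantee. In every model over $H$ and under every policy, with probability at least $1-\varepsilon$, its belief is within $\varepsilon$ of the true belief at all times up to $T$.*

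*(b) Suppose that $H$ is recurrently ambiguous. Then for some $c>0$ there are models over $H$ and efficient policies that, with probability at least $c-o(1)$, reach within $T$ steps a belief that needs $2^{\Omega(T)}$ factored terms to be approximated within $1/2$. Moreover, under LPN, no polynomial-time tracker keeps all marginals within $1/4$ with probability $1-c/2$ in all models over $H$ and under all efficient policies.*

*Proof.* (a) Call a non-idle step *transient* if its value–action pair is in no end component. Consider the decision process in which $U$ is visible and each transient step earns a reward of 1.

Under a stationary deterministic policy the recurrent classes are end components, so the expected total reward is finite. Let the integer $R\ge1$ bound it over these finitely many policies and all starting values. One of these policies is optimal for each discount factor. Letting the discount tend to 1 shows that the optimal total reward $V(u)$ over all policies is at most $R$.

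By the Bellman inequalities, the number of transient steps so far plus $V(U)$ is a supermartingale in any model over $H$, under any policy. From any point of an execution, $2R$ further transient steps thus occur with probability at most $1/2$. With $k=2R\lceil2\log_2(1/\varepsilon)\rceil$, the probability of more than $k$ transient steps in total is at most $\varepsilon^2$.

The tracker runs (2) and discards the trajectories with more than $k$ transient steps. A stretch without transient steps stays in one maximal end component, so it is determined by its word and endpoints. At most $(T+1)^k|Q|^{2k+2}$ trajectories are therefore retained.

The resulting belief is the true one conditioned on at most $k$ transient steps so far. Its error at time $t$ is at most

$$\xi_t=\mathbb P(\text{more than $k$ transient steps by time }T\mid h_t).$$

This is a nonnegative martingale with mean at most $\varepsilon^2$. By Doob's inequality, it ever reaches $\varepsilon$ with probability at most $\varepsilon$.

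(b) Take a shortest diamond $u_0,\dots,u_\ell$ and $u'_0,\dots,u'_\ell$ in an end component $E$. Minimality gives $u_1\ne u_1'$.

The model has idle, noise-free tests of whether $U\in S$. Each $Y_i$ consists of a buffer bit and a register bit, both initially 0. Further idle actions copy $[U=u_1']$ to all buffers, add buffer $i$ to register $i$ modulo 2, or report register $i$ with noise $1/3$.

The policy plays the actions of a fixed trajectory leading to $u_0$ and tests whether $U=u_0$. This succeeds with a constant probability $c>0$, and otherwise the policy gives up. It then makes repeated *attempts*.

An attempt plays the actions of the diamond, and copies after the first one. After step $j$ it checks that the signal is that of the diamond and that $U\in\{u_j,u_j'\}$, and it stops if not. After each attempt, the policy returns to $u_0$ by repeatedly identifying $U$ and taking a random action paired with it in $E$. The hub never leaves $E$, and the expected time between successful attempts is constant.

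The hub value is known at both ends of a successful attempt, and both paths of the diamond pass all checks. By the Markov property, given a history with no register reports, the bits copied in successful attempts are independent and equal 1 with a fixed probability $\theta\in(0,1)$. The policy can add each such bit to any registers it chooses.

For the first claim, add the $j$-th bit to registers $j$ and $\lambda+j$, for $j=1,\dots,\lambda$. Once $u_0$ is reached, this takes $O(\lambda)$ steps with probability $1-o(1)$. Lemma 5 applies with $\mu=\max(\theta,1-\theta)^\lambda$.

For the second claim, split $\lambda^2$ successes into $\lambda$ equal groups, and let $s_j$ be the parity of group $j$. The vector $s$ is within $2^{-\Omega(\lambda)}$ of uniform. The policy draws uniform vectors $a_1,\dots,a_{\lambda^2}$ in advance. It accumulates each $\langle a_i,s\rangle$ and each $s_j$ in its own register, and finally reads each register $\langle a_i,s\rangle$ once. It finishes within a polynomial horizon with probability $c-o(1)$.

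By Chernoff and union bounds, these readings identify $s$ with probability $1-o(1)$. So, except with probability $o(1)$, a finished execution gives the true $s$ posterior mass at least $0.9$. Accurate marginals of the registers $s_j$ then reveal it.

Given an LPN instance, simulate this policy with the given $a_i$ and use the given noisy bits as the final readings. The joint law of the history and the secret is within $o(1)$ of that of a real execution. The tracker thus recovers the secret with probability at least $c/2-o(1)$. ∎

## 7 Tracking in 1-Line SLAM

The previous bounds choose the attached beams freely. We now consider a problem in which they are prescribed. A line has $n$ cells with independent uniform colors $M_i\in\{+,-\}$. The agent starts at cell 1 and tries to move left or right. A move succeeds with probability $p$ unless a wall blocks it, and otherwise the agent stays. After each action, a sensor reports the color of the current cell, flipped with probability $\eta$. The beams are $\{L,M_i\}$, where $L$ is the location.

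**Theorem 10.** *Fix rationals $0<p\le1$ and $0\le\eta<1/2$.*

*(a) If $p=1$ or $\eta=0$, exact tracking takes polynomial time.*

*(b) Otherwise, exact tracking is NP-hard under Turing reductions.*

*(c) In case (b), if the agent can also look without moving, a polynomial-time coarse tracker implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

A *run* is a maximal interval of cells of one color. We prove (a), then (c), and derive (b) from the same construction.

### 7.1 One Source of Noise

If $p=1$, the location is known and the colors remain independent.

Let $\eta=0$, and treat the two colors of cell 1 separately, as an initial report. The agent changes run exactly when the report changes, and the action gives the direction. The history thus determines the index of the current run at every time. Let $r$ be the largest index visited, let $e_j$ be the last cell of run $j$, and put $e_0=0$.

Each visit to run $j$ starts at a known end of the run. Unless it is the current visit, it also finishes by leaving through a known end. Its probability therefore depends only on $e_{j-1}$ and $e_j$, and is found by dynamic programming over that interval. The prior probability of the first color and of $e_1,\dots,e_r$ is $2^{-\min(n,e_r+1)}$.

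The posterior is thus proportional to a chain $\prod_j\phi_j(e_{j-1},e_j)$, in which the factor of the current run also contains $L$. The boundaries determine the colors up to cell $e_r+1$, and later cells are uniform. To obtain $\mathbb P(L,M_i\mid h)$, split according to the run containing cell $i$, if any, and sum along the chain. This proves (a).

### 7.2 Two Sources of Noise

Let $p<1$ and $\eta>0$, and fix a map $m$. Let $A_L,A_R$ be the motion matrices, acting on row vectors. Let $D_c$ be diagonal, with entry $1-\eta$ at cells of color $c$ and $\eta$ elsewhere. A move with report $c$ has matrix $A_LD_c$ or $A_RD_c$, and a look has matrix $D_c$. The *weight* of a product of matrices is the sum of its first row. For a history, this is the likelihood of $m$.

**Ideal Tests.** Let $\Pi_c$ be the projection onto the cells of color $c$, and let $\Omega=\lim_{K\to\infty}(A_R\Pi_+)^K$. We use three products.

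- $\mathrm{Cross}(c,b)=(A_R\Pi_c)^{b-1}A_R\Pi_{-c}$. From the first cell of a run of color $c$, the result is nonzero iff the run has length at most $b$ and is not the last. The agent is then at the first cell of the next run.
- $\mathrm{End}=\Omega A_L\Pi_-$. From the first cell of a $+$ run, the result is nonzero iff that run consists of cell $n$ alone.
- $\mathrm{Jump}=(A_LD_+)^n(A_RD_+)^n\Pi_-A_R\Pi_+$. From any cell, the support of the result consists of the first cells of all $+$ runs other than the first run of the line.

**Encoding Vertex Cover.** Take a graph with $r$ edges and a budget $k\ge1$, at most its number of vertices. Put $B=k+2$. We build a *template* of upper bounds on the lengths of consecutive runs, whose colors alternate starting with $+$. It begins with $1,1$. For each vertex $v$ it continues with the block

$$1,\ 2,\ B,\ c_{v,1},\ B,\ c_{v,2},\ \dots,\ B,\ c_{v,r},\ B,\ B,$$

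where $c_{v,j}=1$ if $v$ is an endpoint of edge $j$, and $c_{v,j}=B$ otherwise. It ends with a single $1$. Blocks have even length, so each block starts with a $+$ run, and the last run is $+$ as well. Let $n$ be the sum of all bounds minus $k$.

The *scan* applies $\Pi_+$, crosses every run but the last with its bound, and applies End. Its weight is positive iff $m$ has exactly the runs of the template and obeys all bounds. The runs then fall short of their bounds by $k$ cells in total, so runs with bound $B$ have length at least 2.

For such a map, let $S(m)$ be the set of vertices whose run with bound 2 has length 1. Then $|S(m)|\le k$. Every set of at most $k$ vertices arises in this way, since any remaining shortfall can be placed on a run with bound $B$.

The *test for edge $j$* applies Jump and then crosses runs with bounds $1,1,B,\dots,B,1$, with $2j-1$ copies of $B$. On a map that passes the scan, the first two crossings succeed exactly from the start of the block of a vertex $v\in S(m)$. The middle ones then succeed, and the last one succeeds iff $c_{v,j}=1$.

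Let $Z(m)$ be the weight of the scan followed by all edge tests. Then

$$Z(m)>0\iff m\text{ passes the scan and }S(m)\text{ is a vertex cover}.\tag{5}$$

The entries of $\Omega$ lie in $\{0,p,1\}$. The product thus has polynomially many factors whose nonzero entries are bounded below by a constant, and a positive $Z(m)$ is at least $2^{-\mathrm{poly}(n)}$.

**Realizing the Tests.** Let $K$ be even. Replace $\Omega$ by $(A_R\Pi_+)^K$. Then replace each $\Pi_c$ by $(D_c/(1-\eta))^K$, with one extra factor when it directly follows a motion matrix. Up to a known power of $1-\eta$, the product now describes a history $h^*$ in which looks come in equal pairs.

The first replacement has error at most the probability of fewer than $n$ successes in $K$ trials. Each of the others has error at most $(\eta/(1-\eta))^K$. All factors are substochastic, so these errors add in the maximum row-sum norm. For polynomially large $K$, the total error over all $2^n$ maps is below one hundredth of the lower bound on a positive $Z(m)$.

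Suppose that a cover of size at most $k$ exists. The belief after $h^*$ gives mass above $0.9$ to the maps in (5). On these maps, cells 1 to 4 have colors $+,-,+,-$, and $M_5=+$ iff the first vertex belongs to $S(m)$.

A value of $M_5$ with reported probability at least $1/2$ has true probability at least $1/4$, so it occurs in one of these maps. It gives a safe choice between including the first vertex and excluding it, in which case we include its neighbors. Repeating on the remaining graph and budget, with amplified reports, finds a cover whenever one exists. This proves (c).

**Removing the Looks.** Exact beam marginals determine the probability of the next report. By the chain rule, an exact tracker thus yields the probability of the reports in any history without looks. By (5), it suffices to compute this probability for $h^*$.

Put $G_c=A_RD_c$. This matrix is triangular and invertible, with diagonal entries among

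$$\eta,\qquad1-\eta,\qquad(1-p)\eta,\qquad(1-p)(1-\eta).$$

Since $D_+D_-=\eta(1-\eta)I$, we have

$$D_c^2=\eta(1-\eta)\,G_{-c}^{-1}G_c.$$

Let $h^*$ contain $t$ pairs of looks. Replace each pair $D_c^2$ by $G_{-c}^{\,x}G_c$, and let $\psi(x)$ be the resulting weight averaged over all maps. For integers $x\ge0$, this is the probability of a history without looks. The probability of $h^*$ is $(\eta(1-\eta))^t\psi(-1)$.

By the Jordan form, $\psi$ is, on all integers, a linear combination of functions $x^i\lambda^x$, where $i<tn$ and $\lambda$ is a product of $t$ of the four numbers above. There are at most $(t+1)^2$ such products, and they do not depend on the map.

Hence $\psi$ satisfies the linear recurrence with characteristic polynomial $\prod_\lambda(z-\lambda)^{tn}$. This polynomial has polynomial degree, rational coefficients of polynomial length, and a nonzero constant term. The value $\psi(-1)$ is therefore computable from polynomially many values $\psi(0),\psi(1),\dots$ This proves (b). ∎

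## 8 Discussion

We have determined what a shared variable must satisfy for tracking to be efficient regardless of the beams attached to it. Compact tracking requires backward determinism up to a finite cover. Polynomial-time tracking requires only a finite degree, and the degree is the exponent of the cost. On likely histories, it requires only that no end component contain a diamond. All three conditions depend only on which transitions are possible, and can be checked in polynomial time before tracking starts. They tell an implementation of PBT when sampling can be replaced by a larger domain or by enumeration.

The classification concerns hubs, with idle actions permitted. An individual model can be easier than its hub suggests, as 1-line SLAM with an exact sensor shows. There the useful variables are the boundaries between runs, which are static and hence again backward deterministic.

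Two questions remain open. We do not know the best dependence on $\varepsilon$ in Theorem 9(a), or whether coarse tracking in 1-line SLAM stays hard when the agent cannot stand still.
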